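# A SHORT CONVERGENCE PROOF FOR THE INERTIAL POPOV SUBGRADIENT EXTRAGRADIENT ALGORITHM FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the weak convergence theorem of Wairojjana, Rehman, Pakkaranang and Khanpanuk for their inertial Popov algorithm with adaptive step sizes. As in their proof, the equilibrium problem is solvable and the auxiliary half-spaces contain the feasible set. The bifunction is pseudomonotone, of Lipschitz type, weakly upper semicontinuous in its first variable, and convex and subdifferentiable on the whole space in its second. We construct no energy function: we estimate the sum of one nonnegative sequence from above and from below, and apply Minkowski's inequality. The argument covers the full original parameter range. It keeps the assumptions on the relaxation parameters, but does not require the inertial parameters to be monotone.

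**AMS Subject Classification:** 65K15, 47H05, 47J25

**Key Words:** equilibrium problem; pseudomonotone bifunction; Popov's method; inertial method; weak convergence

## 1. Introduction

The equilibrium problem is a common framework for variational inequalities, convex minimization, saddle points and Nash games [1]. Many of its algorithms descend from projection methods. Popov [2] introduced a two-step method that reuses the previous operator value. Censor, Gibali and Reich [3] replaced one projection in the extragradient method by a projection onto a half-space, and Malitsky and Semenov [4] combined the two ideas. Popov-type methods for equilibrium problems were developed in [5, 6, 7].

In 2020, Wairojjana et al. [8] equipped the method of Liu and Kong [6] with Polyak's inertia [9], a relaxation step, and a step size rule based on [10]. Their Theorem 3.1 asserts weak convergence when the inertial parameters $\vartheta_n$ are nondecreasing and

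$$
0\le\vartheta_n\le\vartheta<\sqrt5-2,\qquad 0<\mu<\frac{\frac12-2\vartheta-\frac12\vartheta^2}{2-\vartheta+2\vartheta^2+\vartheta^3}. \tag{1}
$$

Here $\mu$ is the constant in the step size rule.

Their proof follows the scheme of Alvarez and Attouch [11]. One builds an energy containing $\|x_n-p\|^2-\vartheta_n\|x_{n-1}-p\|^2$ and shows that it decreases. One then shows separately that it is bounded below. Finally, a lemma on positive parts gives convergence of $\|x_n-p\|$. The recent analyses [12, 13] of related inertial methods have the same three stages, and they also assume that $\vartheta_n$ is nondecreasing. In [8], the memory term of Popov's method further leads to two nested energies, a coefficient estimate involving four consecutive step sizes, and a second summation for the residuals.

Our aim is to replace these stages by one summation. We prove convergence under Assumption 2.1, for Algorithm 1 below, whenever

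$$
0\le\vartheta_n\le\vartheta<\sqrt5-2,\qquad 0<\mu<\frac{1-4\vartheta-\vartheta^2}{(2-\vartheta/2)^2}. \tag{2}
$$

Condition (1) implies (2), because

$$
(2-\vartheta/2)^2=4-2\vartheta+\vartheta^2/4\le 2(2-\vartheta+2\vartheta^2+\vartheta^3).
$$

The main step is to add a suitable quadratic term to the increment of $\|x_n-p\|^2$ *before* taking its positive part. One scalar recursion then yields both square summability of the residuals and convergence of the distances. Monotonicity of $\vartheta_n$ plays no role in it.

Several ingredients are borrowed. Lemma 3.1 is the usual extragradient estimate, proved here for an arbitrary feasible comparison point. The use of positive parts comes from [11]. Summing before comparing residuals goes back to Popov's non-inertial proof [2], reviewed in [14, Section 4]. Closing an $\ell^2$ estimate with a constant below one is the small-gain idea [15]. Uniqueness of the weak cluster point is Opial's argument [16]. All of these steps are proved below.

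Section 2 fixes the assumptions and Section 3 contains the proof. Section 4 treats variational inequalities, and Section 5 gives two examples computed by hand.

## 2. Background

Let $\mathbb K$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:\mathbb E\times\mathbb E\to\mathbb R$. The problem is to

$$
\text{find } p\in\mathbb K \text{ such that } f(p,y)\ge0\quad\text{for all } y\in\mathbb K. \tag{EP}
$$

Its solution set is $EP(f,\mathbb K)$. We write $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$, and $[t]_+=\max\{t,0\}$.

**Lemma 2.1.** *Let $h$ be a real convex function on a convex set $C\subset\mathbb E$, and let $z$ minimize $h+\frac12\|\cdot-w\|^2$ over $C$. Then*

$$
2h(z)+\|z-w\|^2+\|z-y\|^2\le 2h(y)+\|y-w\|^2\qquad(y\in C).
$$

*Proof.* Put $H=2h+\|\cdot-w\|^2$. For $0<t<1$,

$$
H(z)\le H((1-t)z+ty)\le(1-t)H(z)+tH(y)-t(1-t)\|z-y\|^2.
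$$

Subtract $H(z)$, divide by $t$, and let $t\to0$. ∎

**Assumption 2.1.** The set $EP(f,\mathbb K)$ is nonempty, and the following hold.

(a1) For $x,y\in\mathbb K$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.

(a2) There are $c_1,c_2>0$ such that, for all $x,y,z\in\mathbb E$,

$$
f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2.
$$

(a3) If $v_n\rightharpoonup v$ in $\mathbb K$, then $\limsup_n f(v_n,y)\le f(v,y)$ for every $y\in\mathbb K$.

(a4) For $x\in\mathbb K$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb E$.

In [8], condition (a4) is printed with "on $\mathbb K$". The proof there uses it on $\mathbb E$: formulas (1) and (2) of [8] apply it at a point that need not be feasible. We have stated it in the form in which it is used.

## 3. Main Results

**Algorithm 1** ([8]).

INITIALIZATION: Take $x_0,x_1\in\mathbb E$, $y_0\in\mathbb K$ and $\lambda_1,\mu>0$. Take numbers $\vartheta_n\in[0,\vartheta]$ and a nonincreasing sequence $\beta_n\in[\beta,1]$, where $\beta>0$. For $n\ge1$, perform the following steps.

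STEP 1: Set $w_n=x_n+\vartheta_n(x_n-x_{n-1})$ and

$$
y_n=\operatorname*{arg\,min}_{y\in\mathbb K}\Big\{\lambda_nf(y_{n-1},y)+\tfrac12\|w_n-y\|^2\Big\}.
$$

STEP 2: Choose $\upsilon_{n-1}\in\partial_2f(y_{n-1},y_n)$ so that

$$
\mathbb K\subset E_n:=\{z\in\mathbb E:\langle w_n-\lambda_n\upsilon_{n-1}-y_n,\,z-y_n\rangle\le0\},
$$

and set

$$
z_n=\operatorname*{arg\,min}_{y\in E_n}\Big\{\lambda_nf(y_n,y)+\tfrac12\|w_n-y\|^2\Big\},\qquad x_{n+1}=(1-\beta_n)w_n+\beta_nz_n.
$$

STEP 3: With $\delta_n=f(y_{n-1},z_n)-f(y_{n-1},y_n)-f(y_n,z_n)$, set

$$
\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\ \dfrac{\mu(\|y_{n-1}-y_n\|^2+\|z_n-y_n\|^2)}{2\delta_n}\Big\}&\text{if }\delta_n>0,\\[1mm] \lambda_n&\text{otherwise.}\end{cases}
$$

**Remark 3.1.** By (a4), $f(x,\cdot)$ is finite, convex and lower semicontinuous, hence continuous. So both minimizers exist, and the optimality condition for $y_n$ supplies the subgradient in Step 2 (see [17]). The inclusion $\mathbb K\subset E_n$ is not written into the algorithm in [8], but the proof there uses it. Example 5.2 shows that the theorem is false without it.

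The special initial step of [8] is immaterial: after a shift of the index, its iterates are a run of Algorithm 1. We omit the stopping test $z_n=w_n=y_n$. When it is met, Lemma 2.1 and (a1) show that $y_n$ solves (EP).

Define nonnegative numbers $e_n$, $g_n$ and $d_n$ by

$$
\begin{aligned}
e_n^2&=\beta_n\big(\|w_n-y_n\|^2+\|z_n-y_n\|^2\big),\\
g_n^2&=\beta_n\big(\|y_{n-1}-y_n\|^2+\|z_n-y_n\|^2\big),
\end{aligned}
$$

$$
d_0=\|x_1-x_0\|,\qquad d_n=\vartheta d_{n-1}+\sqrt2\,e_n. \tag{3}
$$

**Lemma 3.1.** *Under Assumption 2.1, $\lambda_n$ decreases to a limit $\lambda>0$, so that $\mu_n:=\mu\lambda_n/\lambda_{n+1}\to\mu$. For all $n\ge1$ and $y\in\mathbb K$,*

$$
\|x_{n+1}-y\|^2\le\|w_n-y\|^2-e_n^2+\mu_ng_n^2+2\beta_n\lambda_nf(y_n,y). \tag{4}
$$

*Proof.* The step sizes do not increase. By (a2), they are at least $\min\{\lambda_1,\mu/(2\max\{c_1,c_2\})\}$.

Since $y\in E_n$, Lemma 2.1 gives

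$$
2\lambda_nf(y_n,z_n)+\|z_n-w_n\|^2+\|z_n-y\|^2\le2\lambda_nf(y_n,y)+\|w_n-y\|^2.
$$

Since $z_n\in E_n$ and $\upsilon_{n-1}$ is a subgradient,

$$
\begin{aligned}
\|w_n-y_n\|^2+\|z_n-y_n\|^2-\|z_n-w_n\|^2&=2\langle w_n-y_n,z_n-y_n\rangle\\
&\le2\lambda_n\langle\upsilon_{n-1},z_n-y_n\rangle\\
&\le2\lambda_n\big(f(y_{n-1},z_n)-f(y_{n-1},y_n)\big).
\end{aligned}
$$

Adding these inequalities, we obtain

$$
\|z_n-y\|^2\le\|w_n-y\|^2-e_n^2/\beta_n+2\lambda_n\delta_n+2\lambda_nf(y_n,y).
$$

By Step 3, $2\lambda_n\delta_n\le\mu_ng_n^2/\beta_n$. Now (4) follows from $\|x_{n+1}-y\|^2\le(1-\beta_n)\|w_n-y\|^2+\beta_n\|z_n-y\|^2$. ∎

**Lemma 3.2.** *We have $\|x_{n+1}-x_n\|\le d_n$ for $n\ge0$, and*

$$
g_n\le e_n+e_{n-1}+\vartheta d_{n-1}\qquad(n\ge2). \tag{5}
$$

*Proof.* The first claim follows by induction, since $x_{n+1}-x_n=\vartheta_n(x_n-x_{n-1})+\beta_n(z_n-w_n)$ and $\beta_n\|z_n-w_n\|\le\sqrt2\,e_n$. In particular, $\|w_n-x_n\|\le\vartheta d_{n-1}$.

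The triangle inequality in $\mathbb E\times\mathbb E$ and $\beta_n\le\beta_{n-1}\le1$ give

$$
g_n\le e_n+\sqrt{\beta_n}\,\|w_n-y_{n-1}\|\le e_n+\vartheta d_{n-1}+\sqrt{\beta_{n-1}}\,\|x_n-y_{n-1}\|.
$$

The last term is at most $e_{n-1}$, because $x_n$ lies on the segment from $w_{n-1}$ to $z_{n-1}$. ∎

**Theorem 3.1.** *Let Assumption 2.1 hold, and let the parameters of Algorithm 1 satisfy (2), as they do whenever they satisfy (1). Then $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ converge weakly to the same point of $EP(f,\mathbb K)$.*

*Proof.* By (2), we can choose $\nu>\mu$ such that

$$
\kappa:=\frac{2\vartheta(1+\vartheta)+\nu(2-\vartheta/2)^2}{(1-\vartheta)^2}<1.
$$

Choose $m\ge2$ with $\mu_n\le\nu$ for all $n\ge m$.

*One recursion.* Fix $p\in EP(f,\mathbb K)$ and put

$$
\varphi_n=\|x_n-p\|^2,\qquad u_n=\big[\varphi_{n+1}-\varphi_n+(1+\vartheta)d_n^2\big]_+.
$$

Expanding the square and using Lemma 3.2, we get

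$$
\|w_n-p\|^2=\varphi_n+\vartheta_n\big(\varphi_n-\varphi_{n-1}+(1+\vartheta_n)\|x_n-x_{n-1}\|^2\big)\le\varphi_n+\vartheta u_{n-1}.
$$

By (a1), $f(y_n,p)\le0$. So (4) gives $\varphi_{n+1}-\varphi_n\le\vartheta u_{n-1}-e_n^2+\nu g_n^2$ for $n\ge m$. Add $(1+\vartheta)d_n^2$ to both sides. The right side is then nonnegative, because $d_n\ge e_n$. Hence

$$
u_n\le\vartheta u_{n-1}+(1+\vartheta)d_n^2+\nu g_n^2-e_n^2\qquad(n\ge m). \tag{6}
$$

*One summation.* Write $|a|_N=(\sum_{n=m}^Na_n^2)^{1/2}$. The constants in $O(\cdot)$ below do not depend on $N$. We bound $\sum u_n$ from below by its definition, which telescopes, and from above by (6):

$$
\begin{aligned}
(1-\vartheta)\big((1+\vartheta)|d|_N^2-\varphi_m\big)&\le(1-\vartheta)\sum_{n=m}^Nu_n\\
&\le\vartheta u_{m-1}+(1+\vartheta)|d|_N^2+\nu|g|_N^2-|e|_N^2.
\end{aligned}\tag{7}
$$

Comparing the two ends gives

$$
|e|_N^2\le\vartheta(1+\vartheta)|d|_N^2+\nu|g|_N^2+O(1). \tag{8}
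$$

Replacing a nonnegative sequence $a_n$ by $a_{n-1}$ increases $|a|_N$ by at most $a_{m-1}$. Thus Minkowski's inequality, applied to (3) and (5), gives

$$
|d|_N\le\vartheta|d|_N+\sqrt2\,|e|_N+O(1),\qquad |g|_N\le2|e|_N+\vartheta|d|_N+O(1).
$$

Since $\sqrt2<3/2$, it follows that

$$
|d|_N\le\frac{\sqrt2}{1-\vartheta}|e|_N+O(1),\qquad |g|_N\le\frac{2-\vartheta/2}{1-\vartheta}|e|_N+O(1).
$$

Substitution in (8) yields $|e|_N^2\le\kappa|e|_N^2+O(|e|_N+1)$. As $\kappa<1$, the numbers $|e|_N$ are bounded, and so are $|d|_N$ and $|g|_N$.

In particular, $e_n,d_n,g_n\to0$, and (7) gives $\sum u_n<\infty$. Since $\varphi_{n+1}\le\varphi_n+u_n$, the nonnegative sequence $\varphi_n+\sum_{k\ge n}u_k$ is nonincreasing. Therefore $\|x_n-p\|$ converges for every solution $p$, and $\{x_n\}$ is bounded.

*The limit.* Since $d_n,e_n\to0$ and $\beta_n\ge\beta$, the differences $x_{n+1}-x_n$, $w_n-x_n$ and $y_n-w_n$ tend to zero. For $y\in\mathbb K$, inequality (4) gives

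$$
2\beta_n\lambda_nf(y_n,y)\ge\|x_{n+1}-y\|^2-\|w_n-y\|^2-\mu_ng_n^2\longrightarrow0.
$$

As $\beta_n\lambda_n\ge\beta\lambda>0$, we get $\liminf_nf(y_n,y)\ge0$. If $x_{n_k}\rightharpoonup p$, then $y_{n_k}\rightharpoonup p$. Hence $p\in\mathbb K$, and (a3) gives $f(p,y)\ge0$ for all $y\in\mathbb K$. So every weak sequential cluster point of $\{x_n\}$ is a solution.

Let $p$ and $q$ be two such points. Then

$$
2\langle x_n,q-p\rangle=\|x_n-p\|^2-\|x_n-q\|^2+\|q\|^2-\|p\|^2
$$

converges. Passing to the two subsequences gives $\langle p,q-p\rangle=\langle q,q-p\rangle$, that is, $p=q$. The bounded sequence $\{x_n\}$ therefore converges weakly to a solution, and $\{w_n\}$ and $\{y_n\}$ have the same weak limit. ∎

## 4. Application to variational inequality problem

Given $F:\mathbb E\to\mathbb E$, consider the problem

$$
\text{find } p\in\mathbb K\text{ such that }\langle Fp,y-p\rangle\ge0\quad\text{for all }y\in\mathbb K. \tag{VIP}
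$$

We impose three conditions.

(F1) For $x,y\in\mathbb K$, $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,x-y\rangle\le0$.

(F2) $F$ is $L$-Lipschitz continuous.

(F3) If $v_n\rightharpoonup v$ in $\mathbb K$, then $\limsup_n\langle Fv_n,y-v_n\rangle\le\langle Fv,y-v\rangle$ for every $y\in\mathbb K$.

Condition (F3) follows from (F2) in finite dimensions. It is not listed in [8, Corollary 4.1], but it is what (a3) requires in this setting. Below, $P_C$ denotes the metric projection onto $C$.

**Corollary 4.1.** *Suppose that (VIP) has a solution and that (F1)–(F3) and (2) hold. With the initial data and parameters of Algorithm 1, let*

$$
\begin{aligned}
w_n&=x_n+\vartheta_n(x_n-x_{n-1}),\qquad y_n=P_{\mathbb K}(w_n-\lambda_nFy_{n-1}),\\
E_n&=\{z\in\mathbb E:\langle w_n-\lambda_nFy_{n-1}-y_n,z-y_n\rangle\le0\},\\
z_n&=P_{E_n}(w_n-\lambda_nFy_n),\qquad x_{n+1}=(1-\beta_n)w_n+\beta_nz_n.
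\end{aligned}
$$

*Update $\lambda_n$ by Step 3 with $\delta_n=\langle Fy_{n-1}-Fy_n,z_n-y_n\rangle$. Then $\{x_n\}$ converges weakly to a solution of (VIP).*

*Proof.* The bifunction $f(x,y)=\langle Fx,y-x\rangle$ satisfies Assumption 2.1 with $c_1=c_2=L/2$. For it, Algorithm 1 is the displayed iteration, so Theorem 3.1 applies. ∎

## 5. Numerical illustration

**Example 5.1.** The experiment in [8] uses $\vartheta=0.12$. The upper bound for $\mu$ is then about $0.1323$ under (1) and about $0.1343$ under (2). The gain in $\mu$ is small. The more useful gain is that $\vartheta_n$ may be chosen anywhere in $[0,0.12]$ at each step, for instance by resetting it to zero from time to time.

**Example 5.2.** The subgradient in Step 2 cannot be arbitrary. Take $\mathbb K=\mathbb E=\mathbb R$ and

$$
f(x,y)=3x(y-x)+h(y)-h(x),\qquad h(y)=2[\,|y|-1\,]_+.
$$

Assumption 2.1 holds with $c_1=c_2=3/2$, and $0$ is a solution. Let $\vartheta=0$, $\beta_n=1$, $\lambda_1=1$ and $x_1=y_0=-1$. The initial step of [8] produces these data from $x_0=-4$.

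We find $y_1=1$ and $\partial_2f(y_0,y_1)=[-3,-1]$. The choice $\upsilon_0=-1$ gives $E_1=[1,\infty)$, which does not contain $\mathbb K$. Then $x_2=z_1=1$, $\delta_1=0$ and $\lambda_2=1$. Since $f(-x,-y)=f(x,y)$, the step can be repeated with reversed signs. This gives the divergent sequence $x_n=(-1)^n$, for every $\mu>0$.

## 6. Conclusion

Under Assumption 2.1, the convergence theorem of [8] follows from the one-step estimate (4), the triangle inequality and the two-sided bound (7). No energy function or auxiliary convergence lemma is needed. The proof covers the whole range (1), extends it to (2), and allows nonmonotone inertial parameters. We do not claim that (2) is optimal.

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.

[2] L.D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, *Math. Notes*, **28** (1980), 845–848.

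[3] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.

[4] Yu.V. Malitsky, V.V. Semenov, An extragradient algorithm for monotone variational inequalities, *Cybern. Syst. Anal.*, **50** (2014), 271–277.

[5] S.I. Lyashko, V.V. Semenov, A new two-step proximal algorithm of solving the problem of equilibrium programming, In: *Optimization and Its Applications in Control and Data Sciences*, Springer (2016), 315–325.

[6] Y. Liu, H. Kong, The new extragradient method extended to equilibrium problems, *Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat.*, **113** (2019), 2113–2126.

[7] H.U. Rehman, P. Kumam, Y.J. Cho, Y.I. Suleiman, W. Kumam, Modified Popov's explicit iterative algorithms for solving pseudomonotone equilibrium problems, *Optim. Methods Softw.*, **36** (2021), 82–113.

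[8] N. Wairojjana, H.U. Rehman, N. Pakkaranang, T. Khanpanuk, Modified Popov's subgradient extragradient algorithm with inertial technique for equilibrium problems and its applications, *Int. J. Appl. Math.*, **33**, No 5 (2020), 879–901.

[9] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.*, **4** (1964), 1–17.

[10] D.V. Hieu, P.K. Quy, L.V. Vy, Explicit iterative algorithms for solving equilibrium problems, *Calcolo*, **56** (2019); doi:10.1007/s10092-019-0308-5.

[11] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.

[12] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii–Mann iterations, arXiv:2210.03791.

[13] C. Izuchukwu, G.N. Ogwo, B. Zinsou, A new inertial condition on the subgradient extragradient method for solving pseudomonotone equilibrium problem, arXiv:2310.20368.

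[14] F. Orabona, Last-iterate convergence of optimistic multiplicative weight update, arXiv:2606.11773.

[15] G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Part I, *IEEE Trans. Automat. Control*, **11** (1966), 228–238.

[16] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591–597.

[17] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York (2011).
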